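# A TRUE-VARIANCE ORACLE INEQUALITY FOR DECONVOLUTION OF LINEAR FUNCTIONALS ON THE NONNEGATIVE REAL LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe copies of $Z=X+Y$, where $X$ and $Y$ are independent and nonnegative and the density $g$ of $Y$ is known. We estimate a linear functional $\langle\psi,f\rangle$ of the density $f$ of $X$. We construct a data-driven estimator that strengthens the oracle inequality of Mabon (2016), with no assumption on $f$ or $g$. The variance proxy is replaced by the true variance plus a Bernstein correction, and $\log n$ by the logarithm of that quantity. For noise of order $r$ as in that paper, and Laguerre–Sobolev regularities $s>1$ for $f$ and $\alpha\ge0$ for $\psi$, the exponent of the rate improves from $(s+\alpha)/(s+\alpha+2r)$ to $\min\{1,(s+\alpha)/(s+r)\}$. Suppose next that the Laplace transform of $g$ has exact order $|1+z|^{-r}$ on some right half-plane, and that $g$ has a regular tail. For $s>1$ and every compactly supported functional, we then determine the minimax risk up to constants. In that setting our estimator has the smallest order of maximal risk among estimators with risk $O(1/n)$ at the exponential density.

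**Keywords.** Deconvolution. Linear functionals. Laguerre basis. Oracle inequality. Minimax rates.

**AMS Subject Classification:** 62G05, 62G07, 62G20.

## 1. Introduction

A duration is often recorded only after a random delay: a failure is noticed at a later inspection, an infection when symptoms appear. This leads to the model
$$Z_i=X_i+Y_i,\qquad i=1,\dots,n,\tag{1}$$
where the $X_i$ and $Y_i$ are independent and nonnegative. The $X_i$ have an unknown density $f$ and the $Y_i$ a known density $g$. Only the $Z_i$, with density $h=f\star g$, are observed. The target is $\vartheta=\langle\psi,f\rangle$ for a given $\psi$.

On the real line, optimal pointwise rates go back to Fan (1991). Butucea and Comte (2009) estimate general linear functionals adaptively, and Dattner et al. (2011) treat the distribution function. Pensky (2017) obtains lower bounds for functionals whose Fourier transform has a prescribed decay and a regular phase. For multiplicative errors, see Brenner Miguel et al. (2023) and Johannes and Siebel (2026). Zeros of the Fourier transform of $g$ need not slow down density estimation when the support of $f$ has a left endpoint; see Groeneboom and Jongbloed (2003), Delaigle and Meister (2011) and Belomestny and Goldenshluger (2021).

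For Model (1), Laguerre estimators of $f$ are studied by Mabon (2017) and Comte and Genon-Catalot (2018). The closest work is Mabon (2016). Its projection estimators have the form $\hat\vartheta_m=n^{-1}\sum_i\omega_m(Z_i)$, with mean $\vartheta_m$, and $\hat m$ is chosen by the method of Goldenshluger and Lepski (2011). For $f,g,\psi\in\mathbb L^2(\mathbb R^+)$ and $\kappa$ large enough, its main result (Theorem 3.1 there) is
$$\mathbb E(\hat\vartheta_{\hat m}-\vartheta)^2\le C^{ad}\inf_{m\in\mathcal M}\Big\{\sup_{m<k\le\infty}(\vartheta_k-\vartheta_m)^2+V(m)\Big\}+\frac Cn .\tag{2}$$
Here $\vartheta_\infty=\vartheta$, the constant $C$ depends on $\|h\|_\infty$, and
$$V(m)=\kappa(\|h\|_\infty\vee1)\max_{k\le m}\|\omega_k\|^2\,\frac{\log n}n,\qquad \mathcal M=\Big\{m\le \frac n{\log n}:\max_{k\le m}\|\omega_k\|^2\le n\Big\}.$$
The general rate given in that paper is $n^{-(s+\alpha)/(s+\alpha+2r)}$, without a lower bound.

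The term $V(m)$ can be too large by a power of $m$. The density $h$ vanishes at the origin, and this is where $\omega_m$ may have most of its $\mathbb L^2$ mass. We remove this loss and prove the following.

* Theorem 3.1 is an oracle inequality in terms of the true variances. It holds for all $n\ge3$ without assumptions, and implies the bound (2) up to numerical constants.
* Under a condition (H1) on the Laplace transform of $g$ and a tail condition (H2), Theorem 2.3 gives the order of the minimax risk for each compactly supported $\psi$ and each $s>1$. No regular decay is asked of $\psi$, the order $r>0$ may be any real number, and the transform may have zeros.
* Under the same conditions, Theorem 3.3 shows that the logarithmic factor of Theorem 3.1 has the right order, functional by functional.
* Proposition 4.2 shows, for Gamma noise and explicit functionals, that $\hat\vartheta_{\hat m}$ itself is slower than our estimator by a power of $n$.

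Several ingredients are borrowed. Our rule is a variant of the method of Lepski (1991), in the confidence interval form of Goldenshluger and Nemirovski (1997). Logarithms of variance ratios appear in Gaussian models in Cai and Low (2005) and Spokoiny and Vial (2009). Estimated variances are used for kernel estimators by Goldenshluger and Lepski (2014) and Bertin and Klutchnikoff (2017). The lower bounds follow the two-point arguments of Donoho and Liu (1991) and Brown and Low (1996). For Gamma noise, Lemma 5.1 is the classical singular value decomposition of fractional integration; see Gorenflo and Tuan (1995). Moving the Laplace transform away from its zeros is in the spirit of Belomestny and Goldenshluger (2021).

Section 2 defines the projection estimators and studies their risk. Section 3 contains the adaptive procedure, and Section 4 treats particular functionals. The proofs are in Section 5.

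## 2. Statistical model and estimation procedure

### 2.1. Notations

We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R^+)$, $\mathcal Lp(z)=\int_0^\infty e^{-zx}p(x)\,dx$ for the Laplace transform, and $G=\mathcal Lg$. For $\tau\ge0$, let $p^\tau(x)=e^{-\tau x}p(x)$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. For an estimator $T$, set
$$\mathcal R(T,f)=\mathbb E_f(T-\langle\psi,f\rangle)^2,\qquad \mathcal R(T,\mathcal F)=\sup_{f\in\mathcal F}\mathcal R(T,f).$$

### 2.2. Laguerre basis

The functions $\varphi_k(x)=\sqrt2L_k(2x)e^{-x}$, $k\ge0$, form an orthonormal basis of $\mathbb L^2(\mathbb R^+)$, and $|\varphi_k|\le\sqrt2$. Put $a_k(p)=\int p\varphi_k$ and $\mathcal S_m=\mathrm{Span}(\varphi_0,\dots,\varphi_{m-1})$.

For $\nu\in\mathbb R$, let $W^\nu$ be the space of series $p=\sum_k a_k(p)\varphi_k$ such that
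$$|p|_\nu^2=\sum_{k\ge0}(k+1)^\nu a_k(p)^2<\infty .$$
Its dual is $W^{-\nu}$, with $\langle\psi,p\rangle=\sum_k a_k(\psi)a_k(p)$. If $s>1$, the elements of $W^s$ are continuous and $\|p\|_\infty\le C|p|_s$. We say that $\psi\in W^{-s}$ is *supported in* $[0,A]$ if $\langle\psi,p\rangle=0$ for every $p\in W^s$ vanishing on $[0,A]$.

We use the same Laguerre–Sobolev balls as Mabon (2016):
$$\mathcal F=\mathcal F(s,L)=\Big\{f\text{ a density in }\mathbb L^2(\mathbb R^+):\ \sum_kk^sa_k(f)^2\le L\Big\},\qquad L>0 .$$
Each ball is bounded in $W^s$ and contains $f_0(x)=e^{-x}=\varphi_0(x)/\sqrt2$.

**Lemma 2.1.** *Let $\chi$ be smooth on $[0,\infty)$ and rapidly decreasing together with all its derivatives. For every real $\nu$, we have $\chi\in W^\nu$, and multiplication by $\chi$ extends to a bounded operator on $W^\nu$. Moreover $\langle\chi\psi,p\rangle=\langle\psi,\chi p\rangle$ for $\psi\in W^{-\nu}$ and $p\in W^\nu$.*

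### 2.3. Projection estimator of the linear functional

**2.3.1. Assumptions on the noise.** The rates will be derived under the following condition.

**(H1)** There are $r>0$, $\tau\ge0$ and $c_g,C_g>0$ such that $c_g\le|1+z|^r|G(\tau+z)|\le C_g$ whenever $\Re z>0$.

Every Gamma law of shape $r>0$ satisfies (H1) with $\tau=0$. The uniform law on $[0,1]$ satisfies it with $r=1$ and any $\tau>0$.

In Mabon (2016), $r$ is an integer, $g$ is $r$ times differentiable, $g^{(j)}(0)=0$ for $j\le r-2$, $g^{(r-1)}(0)\ne0$, and $g^{(r)}$ is integrable. We call this (C1). Integration by parts gives
$$z^rG(z)=g^{(r-1)}(0)+\mathcal Lg^{(r)}(z).$$
By the Riemann–Lebesgue lemma, the last term tends to zero as $|z|\to\infty$ in $\Re z\ge0$. Hence (C1) alone implies (H1) for large $\tau$. The second condition of that paper, (C2), is that $G$ has no zero in $\Re z\ge0$. By continuity, (C1) and (C2) together imply (H1) with $\tau=0$.

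The next condition is used only for lower bounds. Let $h_0=f_0\star g$ and $J=\lceil r/2\rceil$.

**(H2)** For some $x_1>0$, $g$ is of class $C^{2J}$ on $[x_1,\infty)$, and $\int_{x_1}^\infty (g^{(i)})^2/h_0<\infty$ for $0\le i\le2J$.

It holds if $g$ has bounded support. It also holds if $|g^{(i)}|\le Cg$ on a half-line for $1\le i\le 2J$, since then $h_0(x)\ge e^{-1}\int_{x-1}^xg\ge cg(x)$ for large $x$. This covers Gamma laws, their finite mixtures and Pareto tails.

**2.3.2. Statistical procedure.** Fix $\tau\ge0$; under (H1) we take the value appearing there. If $\tau=0$, put $\psi^\circ=\psi$. If $\tau>0$, **we require that $\psi$ be supported in some $[0,A]$**, and put $\psi^\circ=\chi e^{\tau x}\psi$. Here $\chi$ is a fixed smooth function equal to $1$ on $[0,A]$ and to $0$ on $[A+1,\infty)$. In both cases $\vartheta=\langle\psi^\circ,f^\tau\rangle$ for $\psi\in W^{-s}$ and $f\in W^s$.

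Let $\mathbf G_m$ be the lower triangular matrix with entries
$$[\mathbf G_m]_{k,l}=2^{-1/2}\big(a_{k-l}(g^\tau)-a_{k-l-1}(g^\tau)\big),\qquad 0\le k,l<m,$$
where $a_j=0$ for $j<0$. Its diagonal entries equal $G(\tau+1)>0$. With $\vec\varphi_m=(\varphi_k)_{k<m}$ and $\vec\psi^\circ_m=(a_k(\psi^\circ))_{k<m}$, define
$$w_m={}^t\vec\psi^\circ_m\mathbf G_m^{-1}\vec\varphi_m,\qquad c_m=\sum_{k\ge m}a_k(\psi^\circ)a_k(f_0^\tau),\qquad \omega_m=w_m^\tau+c_m,\tag{3}$$
and $\hat\vartheta_m=n^{-1}\sum_{i=1}^n\omega_m(Z_i)$. For $\tau=0$ we have $c_m=0$, and this is exactly the estimator of Mabon (2016). We set
$$\vartheta_m=\mathbb E\,\omega_m(Z_1),\qquad\sigma_m^2=\mathrm{Var}\,\omega_m(Z_1),\qquad b_m=\|\omega_m\|_\infty .$$

The generating function (A.3) gives $\int\vec\varphi_m(x+y)g^\tau(y)\,dy=\mathbf G_m\vec\varphi_m(x)$. Therefore
$$\int_0^\infty w_m(x+y)g^\tau(y)\,dy=\psi_m^\circ(x):=\sum_{k<m}a_k(\psi^\circ)\varphi_k(x).\tag{4}$$
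Integrating (4) against $f^\tau$, we obtain the bias:
$$\vartheta-\vartheta_m=\sum_{k\ge m}a_k(\psi^\circ)\,a_k(f^\tau-f_0^\tau).\tag{5}$$

### 2.4. Bounds on the mean squared error and rates of convergence

**Proposition 2.2.** *Assume (H1), let $f$ be bounded, and put $\Sigma_m=\sum_{k<m}(k+1)^ra_k(\psi^\circ)^2$. Then, with $C$ depending only on $r,c_g,C_g$,*
$$\sigma_m^2\le C\|f\|_\infty\Sigma_m,\qquad\|w_m\|_\infty^2\le Cm^{r+1}\Sigma_m .$$

For $\tau=0$, the earlier variance bound was of order $m^{2r}\|\psi\|^2$. Here the power is halved, and each coefficient of $\psi$ carries its own weight.

For $\psi\in W^{-s}$ and $t>0$, define
$$\rho(t)=\rho_\psi(t)=\sum_{k\ge0}a_k(\psi)^2\min\Big\{\frac{(k+1)^r}t,\ \frac1{(k+1)^s}\Big\}.\tag{6}$$
The function $\rho$ is nonincreasing, $t\rho(t)$ is nondecreasing, and $\rho(t)=|\psi|_{-s}^2$ for $t\le1$.

**Theorem 2.3.** *Assume (H1), and let $s>1$ and $\psi\in W^{-s}$.*

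*(i) If $\tau=0$, or if $\psi$ is supported in $[0,A]$, then $\mathcal R(\hat\vartheta_m,\mathcal F)\le C\rho(n)$ for $m=\lfloor n^{1/(s+r)}\rfloor$.*

*(ii) If (H2) holds and $\psi$ is supported in $[0,A]$, then $\mathcal R(T,\mathcal F)\ge c\rho(n)$ for every estimator $T$.*

*The constants depend only on $g,\tau,s,L$, and on $A$ when the support condition is used.*

The dimension in (i) depends on the unknown $s$. We now turn to a data-driven procedure.

## 3. Model selection and adaptive estimation

### 3.1. The oracle inequality

Let $n\ge3$ and $N=\lfloor n/3\rfloor$, so that $N\ge n/5$. For $1\le m\le n$, put
$$\bar\vartheta_m=\frac1N\sum_{i=1}^N\omega_m(Z_i),\qquad\hat\sigma_m^2=\frac1{2N}\sum_{i=1}^N\big(\omega_m(Z_{N+i})-\omega_m(Z_{2N+i})\big)^2 .$$
With $\lambda_m=\log(n(1+b_m^2))$ and $d_m=16b_m^2\lambda_m/N$, let
$$v_m=1+2\sigma_m^2+d_m,\qquad\hat v_m=1+2\hat\sigma_m^2+d_m .$$
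The estimator is computed in three steps.

1. Give each $m$ the level $j_m=1+\lfloor\log\hat v_m\rfloor$ and the interval $I_m=[\bar\vartheta_m-\Delta_m,\bar\vartheta_m+\Delta_m]$, where $\Delta_m=3(j_me^{j_m}/N)^{1/2}$.
2. For each level that occurs, keep only the largest $m$ with that level. Call the retained indices $k_1<\dots<k_q$.
3. Put $T_1=\bar\vartheta_{k_1}$, and let $T_i$ be the point of $I_{k_i}$ nearest to $T_{i-1}$. The estimator is $\widetilde\vartheta=T_q$.

**Theorem 3.1.** *Let $B_m=\max_{m\le k\le n}|\vartheta_k-\vartheta|$. For every $n\ge3$,*
$$\Big(\mathbb E(\widetilde\vartheta-\vartheta)^2\Big)^{1/2}\le\min_{1\le m\le n}\left\{B_m+13\sqrt{\frac{v_m\log(ev_m)}N}\right\}.\tag{7}$$
*This holds for any i.i.d. observations, any real $\vartheta$ and any bounded measurable $\omega_1,\dots,\omega_n$, in particular for those in (3).*

**Corollary 3.2.** *Let $\tau=0$ and let $h$ be bounded, as it is when $f,g\in\mathbb L^2(\mathbb R^+)$. For all $n\ge3$, the risk of $\widetilde\vartheta$ is bounded by the right-hand side of (2), with $\kappa=1$ and with numerical constants $C^{ad}$ and $C$.*

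Thus (7) is never weaker than (2), up to numerical constants. The procedure needs neither $\|h\|_\infty$ nor a pilot estimator of it, and the collection of models is not restricted to $\mathcal M$. When $v_m$ is bounded, no logarithm is lost.

### 3.2. Adaptive rates and their optimality

Define
$$\Lambda_n=\log\big(e+n\rho(n)\big).$$

**Theorem 3.3.** *Assume (H1), and let $s>1$, $\psi\in W^{-s}$ and $n\ge3$.*

*(i) If $\tau=0$, or if $\psi$ is supported in $[0,A]$, then*
$$\mathcal R(\widetilde\vartheta,\mathcal F)\le C\Big\{\rho\Big(\frac n{\Lambda_n}\Big)+\frac1n\Big\},\qquad\mathcal R(\widetilde\vartheta,f_0)\le\frac Cn .$$

*(ii) Assume (H2), and let $\psi$ be supported in $[0,A]$. Let $K>0$ and $0\le\beta<1$. For every estimator $T$,*
$$\mathcal R(T,f_0)\le\frac Kn\big(e+n\rho(n)\big)^\beta\quad\Longrightarrow\quad\mathcal R(T,\mathcal F)\ge c\,\rho\Big(\frac n{\Lambda_n}\Big).$$

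*The constants depend on the quantities listed in Theorem 2.3. In addition, $C$ depends on an upper bound for $|\psi|_{-s}$, and $c$ on $K$ and $\beta$.*

Since $\rho(n/\Lambda_n)\ge|\psi|_{-s}^2/n$, the term $1/n$ in (i) can be dropped for fixed $\psi\neq0$. The estimator $\widetilde\vartheta$ uses neither $s$ nor $L$. Under the conditions of (ii), taking $\beta=0$ shows that its maximal risk has the smallest possible order among estimators with risk $O(1/n)$ at $f_0$. This constraint is natural: $B_1=0$ at $f_0$, so it is met by any estimator satisfying (7) with the logarithm replaced by a smaller function.

**Corollary 3.4.** *Assume (H1) with $\tau=0$, for instance (C1)–(C2). Let $s>1$, $\alpha\ge0$ and $|\psi|_\alpha\le1$. Then $\rho(n)\le n^{-\min\{1,(s+\alpha)/(s+r)\}}$ and*
$$\mathcal R(\widetilde\vartheta,\mathcal F)\le C\begin{cases}(\log n/n)^{(s+\alpha)/(s+r)}&\text{if }\alpha<r,\\ 1/n&\text{if }\alpha\ge r.\end{cases}$$
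*Over all $\psi$ supported in $[0,1]$ with $|\psi|_\alpha\le1$, the suprema of $\rho(n)$ and of $\rho(n/\Lambda_n)$ have these two orders. Under (H2), the bounds are therefore sharp in the sense of Theorems 2.3(ii) and 3.3(ii).*

In particular, every $\psi\in W^r$ is estimated adaptively at the parametric rate. The exponent $(s+\alpha)/(s+\alpha+2r)$ of Mabon (2016, Proposition 2.2) is always less than one.

The bound also improves for finite mixtures of Gamma densities with integer shapes, whose coefficients decay geometrically. Assume (H1) with $\tau=0$, and let $\psi\in\mathbb L^2$. Take for $m$ a large multiple of $\log n$. Then $B_m^2\le C/n$, and $v_m\le C(\log n)^r$ by Proposition 2.2. So (7) gives the risk $O((\log n)^r\log\log n/n)$. The nonadaptive bound in Mabon (2016, Proposition 2.3) is $(\log n)^{2r}/n$.

## 4. Particular cases: pointwise estimation and distribution function

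### 4.1. Theoretical results

Say that $\psi$ has *index* $\alpha>-s$ if $\sum_{m\le k<2m}a_k(\psi)^2\asymp m^{-\alpha}$ for large $m$. Summing (6) over dyadic blocks gives the following orders as $n\to\infty$.

| | $\rho(n)$ | $\Lambda_n$ | $\rho(n/\Lambda_n)$ |
|---|---|---|---|
| $\alpha<r$ | $n^{-(s+\alpha)/(s+r)}$ | $\log n$ | $(\log n/n)^{(s+\alpha)/(s+r)}$ |
| $\alpha=r$ | $(\log n)/n$ | $\log\log n$ | $(\log n)(\log\log n)/n$ |
| $\alpha>r$ | $1/n$ | $1$ | $1/n$ |

**Corollary 4.1.** *Let $x_0>0$. The functionals $f(0)$, $f(x_0)$ and $\int_0^{x_0}f$ have indices $-1$, $-1/2$ and $1/2$. Hence, under (H1)–(H2) and for $s>1$, the column $\rho(n)$ gives the order of their minimax risks. The last column gives the order of the maximal risks of $\widetilde\vartheta$.*

At the boundary, the minimax rate is $n^{-(s-1)/(s+r)}$. At an interior point it is $n^{-(2s-1)/(2s+2r)}$. The bound of Mabon (2016, Proposition 4.2) is $n^{-(s-1)/(s+2r)}$ at every point. The exponents for $f(x_0)$ and for the distribution function are those already known on the real line (Butucea and Comte, 2009; Dattner et al., 2011). Here they follow from the same formula as the boundary rate.

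When $\alpha<r$, Theorem 3.3(ii), under its assumptions, applies to any estimator that is minimax up to logarithms on a ball of regularity $s'>s$. The logarithm is then the price of not knowing $s$. When $\alpha=r$, we claim necessity of the factor $\log\log n$ only under the constraint at $f_0$.

### 4.2. Comparison with the Goldenshluger–Lepski rule

The index $\hat m$ in (2) minimizes $Q(m)+V(m)$ over $\mathcal M$, where
$$Q(m)=\max_{k\in\mathcal M}\big\{(\hat\vartheta_k-\hat\vartheta_{k\wedge m})^2-V(k)\big\}_+ .$$
Mabon (2016) indicates that $\kappa\ge384$ is sufficient for (2).

**Proposition 4.2.** *Let $g$ be the $\Gamma(r,1)$ density with $r\ge1$ an integer, and let $\tau=0$ and $s>1$. Let $a_k(\psi)=(k+1)^{-(1+\alpha)/2}$ with $-1\le\alpha<2r$. For fixed $\kappa\ge96$ and all large $n$,*
$$\mathcal R(\hat\vartheta_{\hat m},\mathcal F)\ge c\,(\log n/n)^{(s+\alpha)/(s+2r)} .$$

This $\psi$ has index $\alpha$. It belongs to $\mathbb L^2$ when $\alpha>0$, and $\alpha=-1$ corresponds to $f(0)/\sqrt2$. By Theorem 3.3(i) and the table, $\widetilde\vartheta$ is faster by a power of $n$ on the whole range of $\alpha$. For $r<\alpha<2r$ it attains the parametric rate, while $\hat\vartheta_{\hat m}$ does not.

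## 5. Proofs

### 5.1. Proofs of Section 2

**5.1.1. Proof of Lemma 2.1.** Let $\mathcal Dp=-\frac12(xp')'+\frac12(x+1)p$. Laguerre's differential equation and recurrence relations give
$$\mathcal D\varphi_k=(k+1)\varphi_k,\qquad2x\varphi_k'=(k+1)\varphi_{k+1}-\varphi_k-k\varphi_{k-1}.\tag{8}$$
Let $p$ be smooth and rapidly decreasing with its derivatives. We integrate by parts; the boundary terms at zero vanish because of the factor $x$. This gives $a_k(\mathcal Dp)=(k+1)a_k(p)$ and $a_k(xp')=-\langle p,\varphi_k+x\varphi_k'\rangle$. Hence, for integers $j\ge0$,
$$|p|_{2j}=\|\mathcal D^jp\|<\infty,\qquad|xp'|_{2j}\le C|p|_{2j+2}.\tag{9}$$
The first relation also holds for $C^{2j}$ functions with bounded support.

Every $\chi$ as in the statement is a bounded multiplier of $W^0$. Suppose this holds on $W^{2j}$. The identity
$$\mathcal D(\chi p)=\chi\,\mathcal Dp-\chi'\,xp'-\tfrac12(x\chi')'p$$
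and (9) give $|\chi p|_{2j+2}\le C|p|_{2j+2}$. By density and induction, $\chi$ is a bounded multiplier of every $W^{2j}$.

The matrix $(\langle\chi\varphi_k,\varphi_l\rangle)_{k,l}$ is symmetric. This gives boundedness on $W^{-2j}$ and the duality formula. Interpolation between weighted $\ell^2$ spaces (Bergh and Löfström, 1976, Theorem 5.4.1) gives all real $\nu$. □

**5.1.2. A weighted norm equivalence.** Let $\gamma(x)=x^{r-1}e^{-x}/\Gamma(r)$, so that $\mathcal L\gamma(z)=(1+z)^{-r}$. Put
$$\ell_k(x)=\Big(\frac{2^{r+1}k!}{\Gamma(k+r+1)}\Big)^{1/2}L_k^{(r)}(2x)e^{-x},\qquad\mu_k^2=\frac{2^{-r}k!}{\Gamma(k+r+1)}\asymp(k+1)^{-r},$$
with $\mu_k>0$. The $\ell_k$ are orthonormal in $\mathbb L^2(x^rdx)$, and $\ell_0,\dots,\ell_{m-1}$ span $\mathcal S_m$. Comparing Laplace transforms by (A.4), we get
$$\varphi_k\star\gamma=\mu_k\,x^r\ell_k .\tag{10}$$

**Lemma 5.1.** *Under (H1), $\int_0^\infty(p\star g^\tau)^2x^{-r}dx\asymp|p|_{-r}^2$ for all $p\in\mathbb L^2(\mathbb R^+)$. The constants depend only on $r,c_g,C_g$.*

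*Proof.* We have $x^{-r}=2^r\Gamma(r)^{-1}\int_0^\infty u^{r-1}e^{-2ux}du$. By the Tonelli and Plancherel theorems, for any $\phi\in\mathbb L^2(\mathbb R^+)$,
$$\int_0^\infty\phi^2x^{-r}dx=\frac{2^r}{2\pi\Gamma(r)}\int_0^\infty u^{r-1}\int_{\mathbb R}|\mathcal L\phi(u+iy)|^2\,dy\,du .$$
By (H1), $|\mathcal L(p\star g^\tau)|$ lies between $c_g$ and $C_g$ times $|\mathcal L(p\star\gamma)|$ on $\Re z>0$. So we may replace $g^\tau$ by $\gamma$.

If $p$ has a finite expansion, (10) gives $\int(p\star\gamma)^2x^{-r}dx=\sum_k\mu_k^2a_k(p)^2$. For general $p$, let $p_m$ be its projection on $\mathcal S_m$. Then $p_m\star\gamma$ converges to $p\star\gamma$ in $\mathbb L^2$ and is a Cauchy sequence in $\mathbb L^2(x^{-r}dx)$. The identity therefore passes to the limit. □

**5.1.3. Proof of Proposition 2.2.** Let $S=\int x^rw_m^2$, which is finite. Since $w_m\in\mathcal S_m$, (10) gives $x^rw_m=p_0\star\gamma$ for some $p_0\in\mathcal S_m$.

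By the Paley–Wiener theorem, $\mathcal L$ maps $\mathbb L^2(\mathbb R^+)$ onto the Hardy space $H^2$ of the right half-plane. By (H1), the function $(1+z)^{-r}/G(\tau+z)$ is analytic and bounded there. Its product with $\mathcal Lp_0$ is thus $\mathcal Lp$ for some $p\in\mathbb L^2(\mathbb R^+)$. This $p$ is real, since $\mathcal Lp$ is real on $(0,\infty)$, and it satisfies $p\star g^\tau=x^rw_m$. By Fubini's theorem, (4) and Lemma 5.1,
$$S=\langle w_m,p\star g^\tau\rangle=\langle\psi_m^\circ,p\rangle\le\Sigma_m^{1/2}|p|_{-r}\le C\,\Sigma_m^{1/2}S^{1/2}.$$
Hence $S\le C\Sigma_m$.

Next, for $x>0$,
$$H(x):=\int_0^xg^\tau\le e\,G(\tau+1/x)\le eC_gx^r.\tag{11}$$
It follows that $h^\tau=f^\tau\star g^\tau\le eC_g\|f\|_\infty x^r$. Since $c_m$ is a constant,
$$\sigma_m^2\le\int e^{-2\tau x}w_m^2h\le\int w_m^2h^\tau\le eC_g\|f\|_\infty S .$$

Finally, (A.5) gives $\|\ell_k\|_\infty^2\le C(k+1)^r$. Expanding $w_m$ in the $\ell_k$ and applying the Cauchy–Schwarz inequality, we get $w_m^2\le S\sum_{k<m}\ell_k^2\le Cm^{r+1}S$. □

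**5.1.4. A two-point inequality.**

**Lemma 5.2.** *Under the assumptions of Theorem 2.3(ii), there is $c_*>0$, depending only on $g,\tau,s,L,A$, such that for all $\lambda>0$ and all estimators $T$,*
$$\mathcal R(T,\mathcal F)+e^\lambda\,\mathcal R(T,f_0)\ge c_*\,\rho(n/\lambda).$$

*Proof.* We may assume $\psi\ne0$. Let $t=n/\lambda$, and let $\pi_k$ be the minimum appearing in (6).

• *The alternative.* Put $\phi=\rho(t)^{-1/2}\sum_k\pi_ka_k(\psi)\varphi_k$. Then
$$|\phi|_s^2\le1,\qquad|\phi|_{-r}^2\le1/t,\qquad\langle\psi,\phi\rangle=\rho(t)^{1/2}.$$
Let $\chi$ be the cutoff of Section 2.3.2, and let $\eta$ be a smooth probability density supported in $(A,A+1)$. Set $p=\chi\phi-\langle\chi,\phi\rangle\eta$. This function has integral zero, vanishes beyond $A+1$, and equals $\phi$ on $[0,A]$. Lemma 2.1 and the bound $|\langle\chi,\phi\rangle|\le|\chi|_r|\phi|_{-r}$ give
$$|p|_s\le C,\qquad|p|_{-r}^2\le C/t,\qquad\langle\psi,p\rangle=\rho(t)^{1/2}.\tag{12}$$
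Since $s>1$, we have $\|p\|_\infty\le C$. Hence $f_1=f_0+\varepsilon p$ is a density in $\mathcal F$ for all $\varepsilon$ below a threshold that does not depend on $t$ or $\psi$.

We now prove that
$$\int_0^\infty\frac{(p\star g)^2}{h_0}\le C|p|_{-r}^2 .\tag{13}$$
We split the integral at $x_2=x_1+A+2$.

• *The interval $[0,x_2]$.* For $u\ge1$ and $M>0$, (H1) and (11) give
$$c_g(2u)^{-r}\le G(\tau+u)=\int_0^\infty e^{-y}H(y/u)\,dy\le H(M/u)+eC_gu^{-r}\int_M^\infty y^re^{-y}dy .$$
Choose $M\ge x_2$ so large that the last term is at most half the left-hand side. Then $H(x)\ge cx^r$ on $(0,x_2]$, and so $h_0(x)\ge e^{-x}H(x)\ge cx^r$ there. Since $p\star g=e^{\tau x}(p^\tau\star g^\tau)$, Lemmas 5.1 and 2.1 yield
$$\int_0^{x_2}\frac{(p\star g)^2}{h_0}\le C\int_0^\infty(p^\tau\star g^\tau)^2x^{-r}dx\le C|p|_{-r}^2 .$$

• *The interval $[x_2,\infty)$.* Let $\chi_1$ be smooth, equal to $1$ on $[0,A+1]$ and to $0$ beyond $A+2$. For $x\ge x_2$, we have $p\star g(x)=\langle p,\chi_1g(x-\cdot)\rangle$. As $2J\ge r$, (9) gives
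$$(p\star g(x))^2\le|p|_{-r}^2\,\|\mathcal D^J(\chi_1g(x-\cdot))\|^2\le C|p|_{-r}^2\int_{x-A-2}^x\sum_{i\le2J}g^{(i)}(y)^2\,dy .$$
The function $e^xh_0(x)=\int_0^xe^yg(y)\,dy$ is nondecreasing. Thus $h_0(x)\ge e^{-A-2}h_0(y)$ on the range of integration. Divide by $h_0(x)$ and integrate over $x\ge x_2$. Tonelli's theorem and (H2) complete the proof of (13).

• *Conclusion.* By (12) and (13), we can fix $\varepsilon$ so that $\int(f_1\star g-h_0)^2/h_0\le1/t$. The likelihood ratio of the two samples then has second moment at most $(1+1/t)^n\le e^\lambda$ under $f_0$. By the Cauchy–Schwarz inequality,
$$\varepsilon\rho(t)^{1/2}\le\mathbb E_{f_1}|T-\langle\psi,f_1\rangle|+\mathbb E_{f_1}|T-\langle\psi,f_0\rangle|\le\mathcal R(T,f_1)^{1/2}+\big(e^\lambda\mathcal R(T,f_0)\big)^{1/2}.$$
The lemma follows with $c_*=\varepsilon^2/2$. □

**5.1.5. Proof of Theorem 2.3.** Part (ii) is Lemma 5.2 with $\lambda=1$, because $f_0\in\mathcal F$.

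For (i), let $t\ge1$ and $m=\lfloor t^{1/(s+r)}\rfloor$. Let $\psi_m$ be the truncation of $\psi$ to $k<m$. Then
$$\rho_\psi(t)=|\psi_m|_r^2/t+|\psi-\psi_m|_{-s}^2 ,$$
and the same identity holds for $\psi^\circ$. Any decomposition $\psi^\circ=\psi'+\psi''$ gives $\rho_{\psi^\circ}(t)\le2|\psi'|_r^2/t+2|\psi''|_{-s}^2$. When $\tau>0$, take $\psi'=\chi e^{\tau x}\psi_m$ and apply Lemma 2.1. In all cases we get
$$\Sigma_m/t+|\psi^\circ-\psi_m^\circ|_{-s}^2=\rho_{\psi^\circ}(t)\le C\rho(t).$$
On $\mathcal F$, both $\|f\|_\infty$ and $|f^\tau-f_0^\tau|_s$ are bounded. So (5) and Proposition 2.2 give, uniformly on $\mathcal F$,
$$\sup_{k\ge m}(\vartheta-\vartheta_k)^2\le C\rho(t),\qquad\sigma_m^2\le Ct\rho(t),\qquad\|w_m\|_\infty^2\le Cm^{r+1}t\rho(t).\tag{14}$$
Taking $t=n$ proves (i). □

### 5.2. Proofs of Section 3

**5.2.1. Proof of Theorem 3.1.** Put $\xi_k=\bar\vartheta_k-\vartheta_k$ and $R=\max_{i\le q}(|\xi_{k_i}|-\Delta_{k_i})_+$.

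• *A deterministic bound.* If $y'$ is the point of a closed interval $I$ nearest to $y$, then
$$|y'-\vartheta|\le\max\{|y-\vartheta|,\ \mathrm{dist}(\vartheta,I)\}.\tag{15}$$
Indeed, either $y'$ lies between $y$ and $\vartheta$, or it is also the point of $I$ nearest to $\vartheta$.

Fix $m$, and let $k_i\ge m$ be the retained index of level $j_m$. Since $T_i\in I_{k_i}$ and $\Delta_{k_i}=\Delta_m$, we have $|T_i-\vartheta|\le B_m+2\Delta_m+R$. For $l>i$, we have $\mathrm{dist}(\vartheta,I_{k_l})\le B_m+R$. Iterating (15) gives
$$|\widetilde\vartheta-\vartheta|\le B_m+2\Delta_m+R.\tag{16}$$

• *Underestimated variances.* Let $E_k=\{\sigma_k^2>\hat v_k\}$. This event requires $\sigma_k^2>d_k$ and $\hat\sigma_k^2<\sigma_k^2/2$, and it is empty if $b_k=0$. The variable $\hat\sigma_k^2$ is an average of $N$ i.i.d. variables in $[0,2b_k^2]$ with mean $\sigma_k^2$. By (A.2), $\mathbb P(E_k)\le e^{-\lambda_k}$. Since $\xi_k$ is independent of $E_k$,
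$$\sum_{k=1}^n\mathbb E[\xi_k^2\mathbb 1_{E_k}]\le\sum_{k=1}^n\frac{b_k^2}N\cdot\frac1{n(1+b_k^2)}\le\frac1N .\tag{17}$$

• *The other indices.* We have $\lambda_k\ge1$ and $1+b_k^2\le e^{\lambda_k}/3$. Hence
$$\hat v_k\le(1+b_k^2)(4+16\lambda_k)\le e^{3\lambda_k},\qquad j_k\le4\lambda_k .\tag{18}$$
Condition on $Z_{N+1},\dots,Z_{3N}$. This fixes the levels and the retained indices, and does not change the law of the $\xi_k$. Write $j=j_k$. On $E_k^c$, we have $\sigma_k^2\le e^j$ and $b_k^2\le Ne^j/(16\lambda_k)$. By (A.1), with conditional probability at least $1-2e^{-u}$,
$$|\xi_k|\le\sqrt{e^j/N}\,\Big(\sqrt{2u}+\frac u{6\sqrt{\lambda_k}}\Big).$$
Take $u=2j+y$ with $y\ge0$. By (18), the bracket is at most $3\sqrt j+\sqrt{2y}+y/6$. Integrating this tail bound, the conditional expectation of $(|\xi_k|-\Delta_k)_+^2$ is at most
$$\frac{e^j}N\,2e^{-2j}\int_0^\infty\big(\sqrt{2y}+y/6\big)^2e^{-y}dy\le\frac{6e^{-j}}N .$$
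At most one index is retained at each level. Together with (17), this gives
$$\mathbb ER^2\le\frac1N+\frac6N\sum_{j\ge1}e^{-j}\le\frac{4.5}N .\tag{19}$$

• *The random width.* We have $\mathbb E\hat v_m=v_m$ and
$$\mathrm{Var}\,\hat v_m\le8b_m^2\sigma_m^2/N\le\sigma_m^2d_m/2\le v_m^2/16 .$$
The inequality $\log\hat v_m\le\log v_m+(\hat v_m-v_m)/v_m$ then gives
$$\mathbb E[\hat v_m\log(e\hat v_m)]\le v_m\log(ev_m)+\frac{\mathrm{Var}\,\hat v_m}{v_m}\le\frac{17}{16}\,v_m\log(ev_m).$$
Since $j_me^{j_m}\le e\hat v_m\log(e\hat v_m)$, we obtain $\mathbb E(2\Delta_m)^2\le104\,v_m\log(ev_m)/N$.

Now apply Minkowski's inequality to (16), and use (19). As $v_m\ge1$ and $\sqrt{104}+\sqrt{4.5}<13$, this proves (7). □

Below we use the elementary bound
$$v\log(ev)\le1+2(v-1)\log(ev),\qquad v\ge1,\tag{20}$$
which follows from $\log v\le v-1$.

**5.2.2. Proof of Corollary 3.2.** Let $m\in\mathcal M$. As $\omega_m\in\mathcal S_m$, we have $b_m^2\le2m\|\omega_m\|^2\le2n^2$. Hence $\lambda_m\le4\log n$. Using $m\le n/\log n$, we get $d_m\le640\|\omega_m\|^2$. Also $\sigma_m^2\le\|h\|_\infty\|\omega_m\|^2$.

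Taking expectations in (18) gives $\log(ev_m)\le13\log n$. By (20),
$$v_m\log(ev_m)\le1+C(\|h\|_\infty\vee1)\|\omega_m\|^2\log n$$
with a numerical constant $C$. Finally, $B_m\le2\sup_{m<k\le\infty}|\vartheta_k-\vartheta_m|$. Squaring (7) gives the result. □

**5.2.3. Proof of Theorem 3.3.** (i) Let $1\le t\le n$ and $m=\lfloor t^{1/(s+r)}\rfloor$. We have $c_m^2\le C|\psi|_{-s}^2\le Ct\rho(t)$. So (14) gives $b_m^2\le Cm^{r+1}t\rho(t)\le Cn^2$, and hence $\lambda_m\le C\log n$. Since $s>1$,
$$d_m\le Cn^{-(s-1)/(s+r)}(\log n)\,t\rho(t)\le Ct\rho(t).$$
Therefore
$$v_m\le1+Ct\rho(t)\le1+Cn\rho(n).\tag{21}$$
In particular $\log(ev_m)\le C\Lambda_n$. Combining (7), (14), (20) and (21),
$$\mathcal R(\widetilde\vartheta,\mathcal F)\le C\Big\{\rho(t)+\frac{t\Lambda_n}n\,\rho(t)+\frac1n\Big\}.$$
Choose $t=\max(1,n/\Lambda_n)$. Then $\rho(t)=\rho(n/\Lambda_n)$ and $t\Lambda_n/n\le C$, which proves the first bound.

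At $f_0$, (5) gives $B_1=0$, and (21) with $t=1$ gives $v_1\le C$. This proves the second bound.

(ii) Assume $\psi\neq0$, and put $x=n\rho(n)$ and $\lambda=(1-\beta)\Lambda_n/2$. The monotonicity properties of $\rho$ give
$$\rho(n/\lambda)\ge\frac{1-\beta}2\,\rho(n/\Lambda_n),\qquad e^\lambda\mathcal R(T,f_0)\le K\,\frac{(e+x)^{(1+\beta)/2}}x\,\rho(n/\Lambda_n).$$
If $x$ exceeds a threshold $x_*$ depending only on $K,\beta,c_*$, Lemma 5.2 gives the result. Otherwise $\rho(n/\Lambda_n)\le\Lambda_n\rho(n)\le\log(e+x_*)\rho(n)$, and Theorem 2.3(ii) gives it. □

**5.2.4. Proof of Corollary 3.4.** If $\alpha\ge r$, then $\rho(t)\le1/t$ and $\Lambda_n$ is bounded, so Theorem 3.3(i) gives the bound $C/n$. Any fixed nonzero smooth $\psi$ supported in $[0,1]$ has $\rho(n)\ge c/n$, which gives sharpness.

Let $\alpha<r$ and $\theta=(s+\alpha)/(s+r)$. From $\min(x,y)\le x^\theta y^{1-\theta}$ we get $\rho(t)\le t^{-\theta}$. Also $\Lambda_n\le\log(e+n)$. The upper bounds follow.

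For sharpness, fix a smooth $\eta$ supported in $(0,1)$ with $\|\eta\|=1$. For $t\ge1$, put $M=t^{1/(s+r)}$ and $\eta_M(x)=\sqrt M\eta(Mx)$. A change of variable gives $\|\mathcal D^j\eta_M\|\le C_jM^j$. The numbers $a_k(\eta_M)^2$ sum to one, so (9) and Jensen's inequality give $|\eta_M|_\alpha^2\le CM^\alpha$.

We have $a_k(\eta_M)^2\le2(\int|\eta_M|)^2\le2/M$. Hence the indices with $k+1\le M/8$ carry mass at most $1/4$. By Markov's inequality, so do those with $k+1>2C_1M$. On the remaining indices, the minimum in (6) is at least $cM^{-s}$. Thus $\psi=\eta_M/|\eta_M|_\alpha$ satisfies
$$\rho(t)\ge cM^{-s-\alpha}=ct^{-\theta}.$$
The choice $t=n$ proves the claim on $\rho(n)$. With $t=n/\log n$, we get $n\rho(n)\ge t\rho(t)\ge ct^{1-\theta}$. Then $\Lambda_n\ge c\log n$, and so $\rho(n/\Lambda_n)\ge c\rho(t)\ge c(\log n/n)^\theta$. □

### 5.3. Proofs of Section 4

**5.3.1. Proof of Corollary 4.1.** For $f(0)$, we have $a_k(\psi)=\sqrt2$. For $f(x_0)$, formula (A.6) gives
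$$a_k(\psi)=ck^{-1/4}\cos\big(2\sqrt{2x_0k}-\pi/4\big)+O(k^{-3/4}).$$
For the distribution function, integrate the first relation of (8) over $[0,x_0]$, and use $L_k'=-L_{k-1}^{(1)}$ and $|\varphi_k|\le\sqrt2$. This gives
$$(k+1)a_k(\psi)=\sqrt2\,x_0e^{-x_0}L_{k-1}^{(1)}(2x_0)+O(1).$$
By (A.6), $a_k(\psi)=ck^{-3/4}\cos(2\sqrt{2x_0k}-3\pi/4)+O(k^{-1})$.

For $a>0$ and real $b$, comparison with an integral gives $\sum_{m\le k<2m}\cos^2(a\sqrt k+b)=m/2+O(\sqrt m)$. The three indices follow. These functionals are compactly supported, so Theorems 2.3 and 3.3 apply. □

**5.3.2. Proof of Proposition 4.2.**

• *The size of $\|\omega_m\|$.* By (A.3), the first column of $\mathbf G_m$ consists of the Taylor coefficients of $G\big(\frac{1+\zeta}{1-\zeta}\big)=2^{-r}(1-\zeta)^r$. That of $\mathbf G_m^{-1}$ therefore consists of those of $2^r(1-\zeta)^{-r}$. So, for $l\le k$, the entries $[\mathbf G_m^{-1}]_{k,l}$ are positive and of order $(k-l+1)^{r-1}$. It follows that $a_l(\omega_m)\ge cm^{-(1+\alpha)/2}(m-l)^r$ for $l<m$.

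Conversely, by Young's inequality, the coefficients of $\psi$ with $2^i\le k+1<2^{i+1}$ contribute at most $C2^{-i\alpha/2}2^{ir}$ to $\|\omega_m\|$. Since $\alpha<2r$, these two bounds give
$$\|\omega_m\|^2\asymp m^{2r-\alpha}.\tag{22}$$

• *The selected dimension is small.* Put $M=\lfloor(n/\log n)^{1/(s+2r)}\rfloor$. Then $M^{2r-\alpha}\log n/n\asymp M^{-s-\alpha}$, and $M\in\mathcal M$ for large $n$. For $k\in\mathcal M$, apply (A.1) with $u=2\log n$, $\sigma_k^2\le\|h\|_\infty\|\omega_k\|^2$ and $b_k^2\le2k\|\omega_k\|^2$. With probability at least $1-2/n$,
$$(\hat\vartheta_k-\vartheta_k)^2\le16V(k)/\kappa\le V(k)/6\qquad\text{for all }k\in\mathcal M .$$
On this event, $Q(M)\le3\sup_{k>M}(\vartheta_k-\vartheta_M)^2\le CM^{-s-\alpha}$, uniformly on $\mathcal F$. Since $\|h\|_\infty\le\|f\|_\infty\le C$, we get
$$V(\hat m)\le Q(M)+V(M)\le CM^{-s-\alpha}.$$
By (22), $\hat m\le M':=C_0M$, where the integer $C_0\ge2$ does not depend on $n$ or on $f\in\mathcal F$.

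• *A density with large bias.* Take $f(x)=(1-\varepsilon)e^{-x}+\varepsilon M'e^{-M'x}$, with $\varepsilon=c\,(M')^{-(s+1)/2}$. For $k\ge1$,
$$a_k(f)=\varepsilon\,\frac{\sqrt2M'}{M'+1}\Big(\frac{M'-1}{M'+1}\Big)^k>0 .$$
Thus $\sum_k k^sa_k(f)^2\le C\varepsilon^2(M')^{s+1}$, and $f\in\mathcal F$ for small $c$. Keeping only the terms $M'\le k<2M'$ in (5), we obtain $(\vartheta-\vartheta_m)^2\ge cM^{-s-\alpha}$ for every $m\le M'$.

• *The stochastic error is negligible.* We have $M^{r+1}\le n/\log n$. By Proposition 2.2 and (A.1) with $u=2\log n$, with probability tending to one,
$$\max_{m\le M'}(\hat\vartheta_m-\vartheta_m)^2\le C\,\Sigma_{M'}\frac{\log n}n .$$
This is $o(M^{-s-\alpha})$, because $\Sigma_{M'}=\sum_{k<M'}(k+1)^{r-1-\alpha}=o(M^{2r-\alpha})$.

For this $f$, we conclude that $(\hat\vartheta_{\hat m}-\vartheta)^2\ge cM^{-s-\alpha}$ with probability tending to one. □

## Appendix A

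Let $\bar U$ be the average of $N$ i.i.d. variables with mean $\mu$ and variance $\sigma^2$. We use the inequalities of Bernstein and Chernoff (Boucheron et al., 2013, Chapter 2). If $|U_i|\le b$, then for $u>0$,
$$\mathbb P\Big(|\bar U-\mu|>\sqrt{2\sigma^2u/N}+\frac{2bu}{3N}\Big)\le2e^{-u}.\tag{A.1}$$
If $0\le U_i\le b$, then
$$\mathbb P(\bar U\le\mu/2)\le e^{-N\mu/(8b)}.\tag{A.2}$$

For $\nu\ge0$, the Laguerre polynomials $L_k^{(\nu)}$ are orthogonal for the weight $y^\nu e^{-y}$, with squared norms $\Gamma(k+\nu+1)/k!$, and $L_k=L_k^{(0)}$. We also use the following classical formulas (Szegő, 1975, Chapter 5 and Theorem 8.22.1; Abramowitz and Stegun, 1964, 22.14.13):
$$\sum_{k\ge0}\varphi_k(x)\zeta^k=\frac{\sqrt2}{1-\zeta}\exp\Big(-x\,\frac{1+\zeta}{1-\zeta}\Big),\qquad|\zeta|<1,\tag{A.3}$$
$$\mathcal L\big[x^\nu L_k^{(\nu)}(2x)e^{-x}\big](z)=\frac{\Gamma(k+\nu+1)}{k!}\,\frac{(z-1)^k}{(z+1)^{k+\nu+1}},\tag{A.4}$$
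$$|L_k^{(\nu)}(y)|\,e^{-y/2}\le\frac{\Gamma(k+\nu+1)}{k!\,\Gamma(\nu+1)},\qquad y\ge0,\tag{A.5}$$
and, for fixed $y>0$,
$$L_k^{(\nu)}(y)=\frac{e^{y/2}k^{\nu/2-1/4}}{\sqrt\pi\,y^{\nu/2+1/4}}\cos\Big(2\sqrt{ky}-\frac{\nu\pi}2-\frac\pi4\Big)+O(k^{\nu/2-3/4}).\tag{A.6}$$
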